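# EXISTENCE AND DUALITY FOR CONVEX PROBLEMS OF BOLZA WITH GENERAL LINEAR DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's existence and duality theorem is extended to convex problems of Bolza in which the state is obtained from a summable velocity by a general linear operator. States, velocities and endpoints are finite-dimensional, time ranges over a finite measure space, and the growth and recession hypotheses are retained. For a given class of coefficients in the growth hypothesis, we determine exactly the operators for which the theorem is true. With summable coefficients, every bounded operator from $L^1$ to $L^\infty$ qualifies. For fractional integrals and Riesz potentials, the coefficients must lie in the Kato class. The case of finitely many shifted velocities with bounded coefficients is also settled.

**Introduction.** A convex problem of Bolza asks for the minimum of a convex function of the endpoints of an arc plus the integral of a Lagrangian that is jointly convex in state and velocity. Rockafellar [11, Theorem 1] proved that the minimum is attained, without a duality gap, under a growth condition on the Lagrangian and a relative interior condition on the endpoints of dual arcs. One further condition makes the level sets weakly compact. He also showed that the endpoint conditions are equivalent to conditions on directions of recession [11, Theorem 3].

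The state in that theorem is the indefinite integral of the velocity. We replace the indefinite integral by a linear operator $K$ and ask when the theorem survives. The answer, Theorem 1, is a necessary and sufficient condition (N) which does not involve the Lagrangian. It forbids a concentrating sequence of velocities to be asymptotically dominated by the states it generates. The operator need not be compact, weakly compact, causal or positive. In general the hypothesis on the problem is expressed by directions of recession. Under a uniqueness property, which bounded Volterra kernels have, it reduces to the endpoint conditions of [11].

Later work on [11] has largely kept the ordinary derivative and admitted arcs of bounded variation, in order to treat state constraints and impulses; see Rockafellar [12], [13] and Pennanen and Perkkiö [9]. Those results neither contain nor follow from ours. The closest work in our direction concerns time delays. Tsoutsinos and Vinter [16] developed duality for convex problems with a delay in the state. Ortiz and Wolenski [8] proved existence, under Hamiltonian conditions, with delays in state and velocity. Monotone operators from $L^1$ to $L^\infty$ occur in the related theory of Hammerstein equations [4]. We know of no earlier version of Rockafellar's theorem for an arbitrary bounded operator, and of no characterization of the operators for which it holds.

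Our proof treats minimizing sequences by the normalization method of recession analysis (compare [3]). It has to exclude both concentration and oscillation, although (N) mentions only concentration. This step is not automatic. Condition (N) resembles the test by disjoint sequences for Tauberian operators on $L^1$ [5, Theorem 4.1.3], and such operators need not be semi-Fredholm [6]. We obtain the required Fredholm property by a spectral argument which draws on ideas of Weis [17] and Weis and Wolff [18].

## 1. Statement of the main theorem

Let $(\Omega,\mu)$ be a complete finite measure space. Functions on $\Omega$ are measurable, pointwise relations hold almost everywhere, and integrals are taken with respect to $\mu$. We write $\|\cdot\|$ for the $L^1$ norm and an asterisk for transposition.

An *ideal* is a vector space $W$ of real functions which contains a strictly positive function, and which contains $g$ whenever $|g|\le|f|$ with $f\in W$. Its nonnegative elements form $W_+$. We put $W'=\{g\mid fg\in L^1\text{ for all }f\in W\}$. A subscript, as in $W_n$, indicates functions with values in $R^n$.

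A *system* consists of the following data:

- two ideals $V$ and $W$;
- an $n\times k$ matrix function $E$ with entries in $W'$, a $k\times r$ matrix function $G$ with entries in $V'$, and a constant $k\times k$ matrix $F$;
- linear maps $K:V_r\to W'_n$ and $K^*:W_n\to V'_r$ such that $\int\langle Kv,s\rangle=\int\langle v,K^*s\rangle$.

An *arc* is a pair $\xi=(a,v)$ in $A=R^k\times V_r$. Its *state* $x$ and its *endpoints* $c=(c_0,c_1)$ are

$$x=Ea+Kv,\qquad c_0=a,\qquad c_1=Fa+\int Gv.\tag{1.1}$$

A *dual arc* is a pair $(b,s)$ in $A^\sharp=R^k\times W_n$. Its state $p$ and its endpoints $d=(d_0,d_1)$ are

$$p=G^*b-K^*s,\qquad d_0=F^*b-\int E^*s,\qquad d_1=b.\tag{1.2}$$

The system of [11] has $\Omega=[0,T]$, $V=W=L^1$, $n=r=k$, $E=F=G=I$ and $Kv(t)=\int_0^tv$.

Write $[c,d]=\langle c_0,d_0\rangle-\langle c_1,d_1\rangle$. For an arc $\xi$ and any triple $\pi=(d,p,s)\in R^{2k}\times V'_r\times W_n$, put

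$$\langle\xi,\pi\rangle=[c,d]+\int\big(\langle x,s\rangle+\langle v,p\rangle\big).\tag{1.3}$$

By (1.1), this equals $\langle a,\,d_0-F^*d_1+\int E^*s\rangle+\int\langle v,\,p-G^*d_1+K^*s\rangle$. Hence *$\langle\cdot,\pi\rangle$ vanishes on $A$ if and only if $\pi$ comes from a dual arc*. We identify dual arcs with these triples.

Let $l$ on $R^{2k}$ and $L$ on $\Omega\times R^n\times R^r$ take values in $(-\infty,+\infty]$. The following assumptions are in force throughout. For $V=W=L^1$ they are those of [11].

(A) The functions $l$ and $L(t,\cdot,\cdot)$ are proper, convex and lower semicontinuous.

(B) $L$ is measurable for the product of the $\sigma$-field of $\Omega$ with the Borel field.

(C) $L(t,x,v)\ge\langle x,s(t)\rangle+\langle v,p(t)\rangle-\alpha(t)$ for some $p\in V'_r$, $s\in W_n$, $\alpha\in L^1$.

(D) $L(t,x(t),v(t))\le\beta(t)$ for some $x\in W'_n$, $v\in V_r$, $\beta\in L^1$.

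The growth conditions of [11] take the following form.

(C₀) For each $p\in R^r$ there are $s\in W_n$ and $\alpha\in L^1$ with $L(t,x,v)\ge\langle x,s(t)\rangle+\langle v,p\rangle-\alpha(t)$.

(D₀) For each $x\in R^n$ there are $v\in V_r$ and $\beta\in L^1$ with $L(t,x,v(t))\le\beta(t)$.

Define

$$m(d)=\sup_c\{[c,d]-l(c)\},\qquad M(t,p,s)=\sup_{x,v}\{\langle x,s\rangle+\langle v,p\rangle-L(t,x,v)\}.$$

Both $L$ and $M$ are normal integrands [14, Chapter 14]. The primal and dual problems are to minimize

$$\Phi(\xi)=l(c)+\int L(t,x,v)\ \text{ on }A,\qquad \Psi(\pi)=m(d)+\int M(t,p,s)\ \text{ on }A^\sharp.$$

By (C) and (D), these functionals are well defined and never $-\infty$. Fenchel's inequality and (1.3) give $\inf\Phi\ge-\inf\Psi$.

Let $C_l$, $C_m$, $D_L(t)$, $D_M(t)$ be the effective domains of $l$, $m$, $L(t,\cdot,\cdot)$, $M(t,\cdot,\cdot)$. The recession functions of $l$ and $L$ are [10, Theorem 13.3]

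$$\hat l(c)=\sup_{d\in C_m}[c,d],\qquad \hat L(t,x,v)=\sup_{(p,s)\in D_M(t)}\{\langle x,s\rangle+\langle v,p\rangle\}.\tag{1.4}$$

Let $\hat\Phi$ be the sublinear Bolza functional formed from $\hat l$ and $\hat L$. Define $\hat\Psi$ likewise from the recession functions of $m$ and $M$. The convex cones of *recession arcs* are

$$Z=\{\zeta\in A\mid\hat\Phi(\zeta)\le0\},\qquad Z^\sharp=\{\pi\in A^\sharp\mid\hat\Psi(\pi)\le0\}.$$

As in [11], $C_L$ is the set of endpoint pairs of arcs with $(x(t),v(t))\in\operatorname{cl}D_L(t)$. Similarly, $C_M$ is the set of endpoint pairs of dual arcs with $(p(t),s(t))\in\operatorname{cl}D_M(t)$.

We now state the conditions on the system. Suppose that $V=L^1$, so that $A$ is a Banach space. Call a sequence $v_j\in L^1_r$ *self-sustaining* if $\|v_j\|=1$, $\mu\{v_j\ne0\}\to0$, and

$$\inf_{\sigma\in W_+}\ \limsup_{j\to\infty}\int\big(|v_j|-\sigma|Kv_j|\big)^+=0.\tag{1.5}$$

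(N) There is no self-sustaining sequence.

(U) If an arc has $c=0$ and $|v|\le\sigma|x|$ for some $\sigma\in W_+$, it is the zero arc.

When $W=L^1$, conditions (N♯) and (U♯) are defined in the same way, with $K^*$, $V$ and dual arcs in place of $K$, $W$ and arcs.

**Theorem 1.** (a) *Suppose that $V=L^1$ and that* (N) *and* (C₀) *hold. If $Z$ is a subspace, then*

$$\min_A\Phi=-\inf_{A^\sharp}\Psi>-\infty,\tag{1.6}$$

*$Z$ is finite-dimensional, and each level set $\{\Phi\le\gamma\}$, $\gamma\in R$, is the sum of $Z$ and a weakly compact set.*

*If* (U) *holds as well, $Z$ is a subspace if and only if $\operatorname{ri}C_m\cap\operatorname{ri}C_M\ne\emptyset$. Its dimension is then the codimension of $\operatorname{aff}(C_m\cup C_M)$.*

(b) *Suppose that $W=L^1$ and that* (N♯) *and* (D₀) *hold. If $Z^\sharp$ is a subspace, then*

$$\inf_A\Phi=-\min_{A^\sharp}\Psi<+\infty,\tag{1.7}$$

*$Z^\sharp$ is finite-dimensional, and each level set of $\Psi$ is the sum of $Z^\sharp$ and a weakly compact set.*

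*If* (U♯) *holds as well, $Z^\sharp$ is a subspace if and only if $\operatorname{ri}C_l\cap\operatorname{ri}C_L\ne\emptyset$. Its dimension is then the codimension of $\operatorname{aff}(C_l\cup C_L)$.*

(c) *If $V=L^1$ and* (N) *fails, there are $l$ and $L$ satisfying* (A)–(D) *and* (C₀)*, with $Z=\{0\}$, for which* (1.6) *is false. The same holds for* (N♯) *and* (1.7)*, with $W=L^1$,* (D₀) *and $Z^\sharp=\{0\}$.*

Here "min" signifies attainment, and the value $+\infty$ is allowed. Section 5 gives more than (c). When (N) fails, suitable endpoint data produce a finite duality gap, or a finite infimum that is not attained.

**Corollary 1.** *Let $V=W=L^1$, and let $K$ be any bounded operator from $L^1_r$ to $L^\infty_n$. Then* (N) *and* (N♯) *hold, so both* (a) *and* (b) *apply. If $\Omega=[0,T]$ with Lebesgue measure and $Kv(t)=\int_0^t\kappa(t,\tau)v(\tau)\,d\tau$ with $\kappa$ bounded and measurable, then* (U) *and* (U♯) *also hold.*

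*Proof.* Here $K^*$ is the restriction of the adjoint to $L^1_n$, and it too is bounded into $L^\infty$. If $\|v_j\|=1$ and the sets $S_j=\{v_j\ne0\}$ have measures tending to zero, then $\int_{S_j}\sigma|Kv_j|\le\|K\|\int_{S_j}\sigma\to0$. The integral in (1.5) therefore tends to 1. The same argument applies to $K^*$. The last assertion follows from Gronwall's inequality, applied forward to $\int_0^t|v|$ and backward to $\int_t^T|s|$. ∎

The case $\kappa=I$ and $E=F=G=I$ is [11, Theorem 1]. Corollary 1 also covers Lagrangians of the form

$$L\big(t,\,y(\theta_1(t)),\dots,y(\theta_q(t)),\,\dot y(t)\big),$$

where $y$ is absolutely continuous and the $\theta_i$ are arbitrary measurable maps of $[0,T]$ into itself. The endpoint form applies whenever $\theta_i(t)\le t$.

Condition (U) cannot simply be omitted from the endpoint form. Take $\Omega$ to be a point, $n=r=1$, $K=I$ and $E=F=G=0$. Let $l$ be the indicator of $\{c_0=0\}$, and let $L$ equal $e^x$ on $\{v=x\}$ and $+\infty$ elsewhere. Then (C₀) holds and the relative interiors meet, but there is no optimal arc.

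**Corollary 2.** *Suppose that $W=L^1$, that* (N♯) *and* (D₀) *hold, and that $Z^\sharp$ is a subspace. An arc minimizes $\Phi$ if and only if some dual arc satisfies*

$$(s(t),p(t))\in\partial L(t,x(t),v(t)),\qquad (d_0,-d_1)\in\partial l(c_0,c_1).$$

*Proof.* These inclusions express equality in Fenchel's inequalities. By (1.3) they are equivalent to $\Phi(\xi)+\Psi(\pi)=0$. Apply (1.7). ∎

The paper is arranged as follows. In §2 we derive two compactness properties from (N). These yield existence and duality in §3. The endpoint conditions are treated in §4. In §5 we prove that (N) is necessary and complete the proof of Theorem 1. In §6 the condition is made explicit for some operators whose states are unbounded.

## 2. Uniform integrability and condition (N)

From now on $V=L^1$, unless the contrary is stated. For $\sigma\in W$, the operator $\sigma K:L^1_r\to L^1_n$ is bounded. Indeed, its graph is closed, because $\int\langle\sigma Kv,g\rangle=\int\langle v,K^*(\sigma g)\rangle$ for $g\in L^\infty_n$, and $K^*(\sigma g)\in L^\infty_r$.

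We use three classical facts [2, Chapter 5].

1. A bounded subset of $L^1$ is relatively weakly compact if and only if it is uniformly integrable. Thus bounded operators preserve uniform integrability.
2. The product of two weakly compact operators on $L^1$ is compact.
3. Every bounded sequence has a subsequence $v_j$ that *splits*: there are disjoint sets $S_j$ such that the functions $v_j1_{\Omega\setminus S_j}$ are uniformly integrable.

**Proposition 1.** *Assume* (N)*. Let $(a_j,v_j)$ be a bounded sequence in $A$, with states $x_j$. Suppose that for each $\varepsilon>0$ there are $\sigma\in W_+$ and $g\in L^1_+$ such that*

$$\limsup_j\int\big(|v_j|-\sigma|x_j|-g\big)^+\le\varepsilon.\tag{2.1}$$

*Then the sequence has a weakly convergent subsequence.*

*Proof.* Split a subsequence as $v_j=u_j+w_j$, where $u_j=v_j1_{S_j}$. If $\liminf\|u_j\|=0$, we are done. Otherwise we may suppose that $\|u_j\|\to\gamma>0$. We have

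$$\big(|u_j|-\sigma|Ku_j|\big)^+\le\big(|v_j|-\sigma|x_j|-g\big)^++1_{S_j}\big(g+\sigma|Ea_j+Kw_j|\big).$$

The functions $g+\sigma|Ea_j+Kw_j|$ are uniformly integrable, and $\mu(S_j)\to0$. The integral of the left side therefore has upper limit at most $\varepsilon$. Hence $u_j/\|u_j\|$ is self-sustaining, contrary to (N). ∎

**Proposition 2.** *Assume* (N)*. If $B$ is an $n\times r$ matrix function with entries in $W$, then $I+B^*K$ is a Fredholm operator on $L^1_r$.*

*Proof.* Put $Q=-B^*K$, and extend $Q$ to complex-valued functions. For a bounded sequence $u=(u_j)$ in complex $L^1_r$, let

$$\omega(u)=\lim_{\delta\downarrow0}\ \sup_j\ \sup_{\mu(S)\le\delta}\int_S|u_j|.$$

Truncation shows that $\omega(u)$ is the distance, in the norm $\sup_j\|u_j\|$, from $u$ to the closed subspace of uniformly integrable sequences. Thus $\omega$ is the norm of the quotient Banach space, on which $Q$ induces a bounded operator $\tilde Q$.

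*Step 1. The spectral radius of $\tilde Q$ is zero.* Otherwise a spectral value $\lambda\ne0$ of largest modulus is an approximate eigenvalue. Given $\varepsilon>0$, choose $u$ with $\omega(u)=1$ and $\omega(Qu-\lambda u)<\varepsilon$.

Pass to a subsequence whose terms have mass at least $3/4$ on sets of measures tending to zero. Split a further subsequence, and put $f_j=u_j1_{S_j}$. The sequence $u_j-f_j$ and its image under $Q$ are uniformly integrable. So for large $j$ we have $\|f_j\|\ge1/2$ and $\int_{S_j}|Qf_j-\lambda f_j|<\varepsilon$. Normalizing one term, we obtain a function $f$, vanishing outside a set $S$, with

$$\|f\|=1,\qquad\mu(S)<\varepsilon,\qquad\int_S|Qf-\lambda f|<2\varepsilon.\tag{2.2}$$

To return to real functions, put $v_\theta=\operatorname{Re}(e^{i\theta}f)$ and $w_\theta=\operatorname{Re}(e^{i\theta}\lambda f)$. For a complex vector $z$, its largest coordinate gives $|\operatorname{Re}(e^{i\theta}z)|\ge r^{-1/2}|z|\,|\cos(\theta+\theta_z)|$ for a suitable $\theta_z$. Since $|\cos\theta|^{-1/2}$ is summable over a period, averaging yields a $\theta$ such that

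$$\int_{\{f\ne0\}}|f|^{3/2}\big(|v_\theta|^{-1/2}+|w_\theta|^{-1/2}\big)\le C,\tag{2.3}$$

where $C$ depends only on $r$ and $\lambda$. Hölder's inequality gives $1=\|f\|\le C^{2/3}\|v_\theta\|^{1/3}$, so that $\|v_\theta\|\ge C^{-2}$.

For $\gamma>0$ we have $(|f|-\gamma|w_\theta|)^+\le\gamma^{-1/2}|f|^{3/2}|w_\theta|^{-1/2}$ where $f\ne0$. Also $|Qv_\theta-w_\theta|\le|Qf-\lambda f|$ and $|Qv_\theta|\le|B|\,|Kv_\theta|$. It follows from (2.2) and (2.3) that

$$\int\big(|v_\theta|-\gamma|B|\,|Kv_\theta|\big)^+\le C\gamma^{-1/2}+2\gamma\varepsilon\qquad\text{for all }\gamma>0.$$

Taking $\varepsilon=1/j$ and normalizing the resulting functions $v_\theta$, we get a self-sustaining sequence. This contradicts (N).

*Step 2. Some power of $Q$ is close to a weakly compact operator.* This step is a form of the approximation theorem of Weis [17], and we include the argument. Regard $L^1_r$, with an equivalent norm, as the scalar $L^1$ space on $r$ copies of $\Omega$. By Step 1, some power $P=Q^N$ induces an operator of norm less than $1/2$ on the quotient. There is then a $\delta>0$ such that

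$$\int_S|Pv|\le\tfrac12\qquad\text{whenever }\|v\|\le1\text{ and }\mu(S)\le\delta.$$

For a finite partition $\mathcal P$ into sets of positive measure, define $\kappa_{\mathcal P}(t,\tau)=P(1_S/\mu(S))(t)$ for $\tau\in S\in\mathcal P$. Replace this kernel by zero wherever its modulus exceeds $\|P\|/\delta$. By Chebyshev's inequality, the part removed has $L^1$ norm in $t$ at most $1/2$, for each $\tau$.

As the partitions are refined, the truncated kernels have a weak\* cluster point in $L^\infty(\mu\otimes\mu)$. Let $P_0$ be the integral operator with this kernel. Testing with a simple function $v$ and a bounded function $g$ gives $|\int g\,(P-P_0)v|\le\frac12\|g\|_\infty\|v\|$. Thus $\|P-P_0\|\le1/2$. The operator $P_0$ is weakly compact, since its kernel is bounded.

*Step 3.* The operator $P_1=I-(P-P_0)$ is invertible, and $I-P=P_1(I-P_1^{-1}P_0)$. The square of $P_1^{-1}P_0$ is compact, so $I-P$ is Fredholm. Finally, $I-P$ is the product, in either order, of $I-Q$ and $I+Q+\dots+Q^{N-1}$. Hence $I-Q$ is Fredholm. ∎

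## 3. Approximation of the Bolza functionals

The following interpolation device is taken from [11, Proposition 3].

**Proposition 3.** *Assume* (C₀)*. For each integer $j\ge1$ there are an $n\times r$ matrix function $B_j$ with entries in $W$, and functions $e_j\in W_n$ and $\alpha_j\in L^1$, such that*

$$M\big(t,p,B_j(t)p+e_j(t)\big)\le\alpha_j(t)\qquad\text{for }|p|\le j.\tag{3.1}$$

*Consequently*

$$\hat L(t,x,v)\ge j|v+B_j^*x|+\langle x,e_j\rangle.\tag{3.2}$$

*Proof.* Enclose the ball $|p|\le j$ in a simplex. At each vertex $p$, condition (C₀) supplies $s\in W_n$ for which $M(t,p,s(t))$ has a summable upper bound. Interpolate these functions $s$ affinely in $p$, and let $\alpha_j$ be the largest of the bounds. Convexity gives (3.1), and (1.4) then gives (3.2). ∎

**Theorem 2.** *Assume* (N) *and* (C₀)*, and let $Z$ be a subspace. Then* (1.6) *holds, $Z$ is finite-dimensional, and each level set of $\Phi$ is the sum of $Z$ and a weakly compact set.*

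*Proof. Step 1. Approximation from below.* Fix $\bar d\in C_m$. Choose strictly positive functions $\sigma_j\in W$ which increase pointwise to $+\infty$ and satisfy $\sigma_j\ge j|B_j|+|e_j|$. Let $\Pi_j$ be the set of all triples $\pi=(d,p,s)$ with

$$|d-\bar d|\le j,\qquad|p(t)|\le j,\qquad|s(t)|\le\sigma_j(t).$$

These triples need not be dual arcs. Put

$$\Theta(\pi)=m(d)+\int M(t,p,s),\qquad\Phi_j(\xi)=\sup_{\pi\in\Pi_j}\{\langle\xi,\pi\rangle-\Theta(\pi)\}.$$

Each $\Phi_j$ is convex and weakly lower semicontinuous. It is finite by (3.1) and (D).

Maximizers over the compact sets involved can be selected measurably [14, Theorem 14.37]. Hence $\Phi_j(\xi)=l_j(c)+\int L_j(t,x,v)$, where

$$l_j(c)=\max_{|d-\bar d|\le j}\{[c,d]-m(d)\},\qquad L_j(t,x,v)=\max_{|p|\le j,\ |s|\le\sigma_j(t)}\{\langle x,s\rangle+\langle v,p\rangle-M(t,p,s)\}.$$

By (3.1),

$$L_j(t,x,v)\ge j|v+B_j^*x|+\langle x,e_j\rangle-\alpha_j.\tag{3.3}$$

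Since $l_j\uparrow l$ and $L_j\uparrow L$, monotone convergence gives $\Phi_j\uparrow\Phi$.

*Step 2.* We claim that

$$\inf\Phi_j\le-\inf\Psi.\tag{3.4}$$

This is the usual minimax argument. Give $\Pi_j$ the topology of convergence of $d$ and of weak $L^2$ convergence of $p$ and $s/\sigma_j$. Then $\Pi_j$ is compact and each $\langle\xi,\cdot\rangle$ is continuous on it. By (D) and Fatou's lemma, $\Theta$ is lower semicontinuous on $\Pi_j$ for the corresponding strong topology. Being convex, it is also weakly lower semicontinuous.

Let $\gamma<\inf\Phi_j$, and consider the compact sets

$$\{\pi\in\Pi_j\mid\langle\xi,\pi\rangle-\Theta(\pi)\ge\gamma\},\qquad\xi\in A.$$

Suppose that those belonging to $\xi_1,\dots,\xi_N$ have empty intersection. The vectors $y\in R^N$ satisfying $y_i\le\langle\xi_i,\pi\rangle-\Theta(\pi)$ for all $i$, for some $\pi\in\Pi_j$, form a nonempty convex set. This set misses $\{y\mid y_i\ge\gamma\text{ for all }i\}$. Separation gives a convex combination $\xi$ of the $\xi_i$ with $\Phi_j(\xi)\le\gamma$, which is impossible.

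Thus some $\pi$ lies in all the sets. The linear function $\langle\cdot,\pi\rangle$ is bounded below, so it vanishes. Hence $\pi$ is a dual arc with $-\Psi(\pi)\ge\gamma$, and (3.4) follows.

*Step 3. The space $Z$.* Define continuous linear maps on $A$ by

$$J\xi=v+B_1^*x,\qquad f(\xi)=[c,\bar d]+\int\langle x,e_1\rangle.$$

By Proposition 2, $J$ has closed range and finite-dimensional kernel. By (3.2) and (3.3),

$$\hat\Phi(\xi)\ge\|J\xi\|+f(\xi),\qquad\Phi_1(\xi)\ge\|J\xi\|+f(\xi)-m(\bar d)-\int\alpha_1.\tag{3.5}$$

Applying the first inequality to $\zeta$ and $-\zeta$ shows that $Z\subset\ker J$. So $Z$ is finite-dimensional and has a closed complement $A_0$.

If $\Theta(\pi)<+\infty$, then $\langle\cdot,\pi\rangle\le\hat\Phi$ by (1.4), and so $\langle\cdot,\pi\rangle$ vanishes on the subspace $Z$. Therefore every $\Phi_j$, and also $\Phi$, is invariant under translation by $Z$.

*Step 4. If $\xi_j\in A_0$ and $\sup_j\Phi_j(\xi_j)<+\infty$, then a subsequence converges weakly to some $\xi\in A_0$ with $\Phi(\xi)\le\limsup\Phi_j(\xi_j)$.*

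Put $\lambda_j=\max\{1,\|\xi_j\|\}$ and

$$h_j=L_j(t,x_j,v_j)-\langle x_j,e_1\rangle+\alpha_1\ge0.$$

Then

$$\int h_j\le\Phi_j(\xi_j)-f(\xi_j)+m(\bar d)+\int\alpha_1\le C\lambda_j,$$

with $C$ independent of $j$. For $j\ge i$, the inequality $L_j\ge L_i$ and (3.3) give

$$|v_j|\le h_j/i+\big(|B_i|+|e_1-e_i|\big)|x_j|+|\alpha_i-\alpha_1|.$$

Hence the bounded sequence $\zeta_j=\xi_j/\lambda_j$ satisfies (2.1) with $\varepsilon=C/i$, for every $i$. By Proposition 1, along a subsequence $\zeta_j$ converges weakly to some $\zeta\in A_0$, and $\lambda_j$ converges in $[1,+\infty]$.

Suppose that $\lambda_j\to+\infty$. If $\pi\in\Pi_i$ and $\Theta(\pi)<+\infty$, then $\langle\xi_j,\pi\rangle$ is bounded above for $j\ge i$. Thus $\langle\zeta,\pi\rangle\le0$. The sets

$$D_i(t)=\{(p,s)\mid|p|\le i,\ |s|\le\sigma_i(t),\ M(t,p,s)\le\alpha_1(t)+i\}$$

are compact, contain $(0,e_1(t))$, and increase to $D_M(t)$. Let $x$, $v$, $c$ belong to $\zeta$. Choose a measurable maximizer $(p^i,s^i)$ of $\langle x,s\rangle+\langle v,p\rangle$ over $D_i(t)$. Choose also $d^i\in C_m$ with $|d^i-\bar d|\le i$ and $[c,d^i]\to\hat l(c)$. The resulting triples $\pi^i\in\Pi_i$ have $\Theta(\pi^i)<+\infty$. By monotone convergence,

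$$\hat\Phi(\zeta)=\lim_i\langle\zeta,\pi^i\rangle\le0.$$

So $\zeta\in Z\cap A_0=\{0\}$. The second inequality in (3.5), applied to $\xi_j$ and divided by $\lambda_j$, now gives $\|J\zeta_j\|\to0$. Since $J$ has closed range, the distance from $\zeta_j$ to $\ker J$ tends to zero. Since $\ker J$ is finite-dimensional and $\zeta_j\to0$ weakly, it follows that $\|\zeta_j\|\to0$. But $\|\zeta_j\|=1$ for large $j$, a contradiction.

Thus the limit of $\lambda_j$ is finite, and the subsequence $\xi_j$ converges weakly to some $\xi\in A_0$. For each $i$, weak lower semicontinuity gives $\Phi_i(\xi)\le\limsup_j\Phi_j(\xi_j)$. Letting $i\to\infty$ proves the assertion.

*Step 5.* Put $\gamma=\sup_j\inf\Phi_j$. By (3.4), $\gamma\le-\inf\Psi\le\inf\Phi$. If $\gamma=+\infty$, then (1.6) holds. Otherwise choose $\xi_j\in A_0$ with $\limsup\Phi_j(\xi_j)\le\gamma$. Step 4 yields an arc with $\Phi(\xi)\le\gamma$. Since $\Phi(\xi)>-\infty$, this proves (1.6).

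Finally, a level set of $\Phi$ is the sum of $Z$ and its intersection with $A_0$. Because $\Phi_j\le\Phi$, this intersection is weakly compact by Step 4 and the Eberlein–Šmulian theorem. ∎

## 4. Recession arcs and attainable endpoints

As in the proof of [11, Theorem 3], we find the support function of $C_M$ by solving a problem with fixed endpoints for $\hat L$. Write $\hat\Lambda(\zeta)=\int\hat L(t,x,v)$. By (1.3) and (1.4), an arc $\zeta$ with endpoints $c$ satisfies

$$\hat\Lambda(\zeta)\ge-[c,d]\qquad\text{for all }d\in C_M.\tag{4.1}$$

**Proposition 4.** *Assume* (N)*,* (C₀) *and* (U)*, and let $C_M\ne\emptyset$. The only arc with $c=0$ and $\hat\Lambda\le0$ is the zero arc. If $[c,\cdot]$ is bounded below on $C_M$, there is an arc $\zeta$ with endpoints $c$ and*

$$\hat\Lambda(\zeta)=-\inf_{d\in C_M}[c,d].$$

*Proof.* Take a dual arc with $(p(t),s(t))\in\operatorname{cl}D_M(t)$. Its state $p$ is bounded, since $V'=L^\infty$. Let $\zeta$ have $c=0$ and $\hat\Lambda(\zeta)\le0$. Then $\hat L(t,x,v)\ge\langle x,s\rangle+\langle v,p\rangle$, and the right side has integral zero. So equality holds almost everywhere. For $j\ge\|p\|_\infty+1$, inequality (3.2) gives

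$$|v|\le\big(j|B_j|+|s-e_j|\big)|x|.$$

By (U), $\zeta=0$.

Now take $\hat L$ as Lagrangian and the indicator of $\{c\}$ as boundary function. Conditions (A)–(D) and (C₀) hold. The dual Lagrangian is the indicator of $\operatorname{cl}D_M(t)$, and the dual boundary function is $[c,\cdot]$. We have just shown that this problem has no nonzero recession arc. Theorem 2 gives the second assertion. ∎

**Theorem 3.** *Assume* (N)*,* (C₀) *and* (U)*. Then $Z$ is a subspace if and only if $\operatorname{ri}C_m\cap\operatorname{ri}C_M\ne\emptyset$. In that case the endpoint map is an isomorphism of $Z$ onto*

$$Y=\{c\mid[c,\cdot]\text{ is constant on }C_m\cup C_M\}.$$

*Proof.* If $\zeta\in Z$ has endpoints $c$, then (1.4) and (4.1) give

$$[c,d]\le\hat l(c)\le-\hat\Lambda(\zeta)\le[c,d']\qquad(d\in C_m,\ d'\in C_M).\tag{4.2}$$

Suppose first that the relative interiors have a common point. At that point $[c,\cdot]$ attains its maximum over $C_m$ and its minimum over $C_M$. It therefore equals a constant $\gamma$ on both sets, and $\hat\Lambda(\zeta)=-\gamma$. Proposition 4 supplies an arc $\zeta'$ with endpoints $-c$ and $\hat\Lambda(\zeta')=\gamma$. The sum $\zeta+\zeta'$ has zero endpoints and $\hat\Lambda(\zeta+\zeta')\le0$. Hence $\zeta'=-\zeta$, and $\hat\Phi(-\zeta)=-\gamma+\gamma=0$. So the convex cone $Z$ is a subspace.

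Conversely, let $Z$ be a subspace. By (1.6) some dual arc has $\Psi<+\infty$, so $C_M\ne\emptyset$. Applying (4.2) to $\pm\zeta$ shows that the endpoint map carries $Z$ into $Y$. It is injective on $Z$ by Proposition 4.

Let $c$ be any vector with $\sup_{C_m}[c,\cdot]\le\inf_{C_M}[c,\cdot]$. By Proposition 4, $c$ is the endpoint pair of an arc in $Z$. This shows that the map is onto $Y$. It also shows that every such $c$ belongs to $Y$, so that $C_m$ and $C_M$ cannot be separated properly. Their relative interiors therefore meet [10, Theorem 11.3]. ∎

## 5. Necessity of condition (N)

**Theorem 4.** *Suppose that* (N) *fails. Each of the following situations occurs for some $l$ and $L$ satisfying* (A)–(D) *and* (C₀)*, with*

$$Z=\{0\},\qquad\operatorname{ri}C_m\cap\operatorname{ri}C_M\ne\emptyset,\qquad\operatorname{aff}(C_m\cup C_M)=R^{2k}.\tag{5.1}$$

(a) *For the given system, $\inf\Phi=-\infty$.*

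(b) *For the given $K$ and $W$, with $k=2$ and suitable $E,F,G$, both infima are finite and $\inf\Phi>-\inf\Psi$.*

(c) *For the system in* (b)*, $\inf\Phi$ is finite and is not attained.*

*Proof. Choice of a sequence.* Let $v_j$ be self-sustaining, with supports $S_j$. After passing to a subsequence, we may suppose that the integral of $|v_j|$ over $\bigcup_{i>j}S_i$ tends to zero. Set $v_j=0$ on this union and renormalize. Since each $\sigma K$ is bounded, the sequence remains self-sustaining, and its supports are now disjoint.

Choose $\sigma_1\le\sigma_2\le\cdots$ in $W_+$ so that the upper limit in (1.5), with $\sigma=\sigma_i$, is less than $4^{-i}$. Write $x_j=Kv_j$. A further subsequence satisfies

$$\int\big(|v_j|-\sigma_i|x_j|\big)^+\le4^{-i}\quad(i\le j),\qquad\int_{S_i}\sigma_i|x_j|\le4^{-i}\quad(i\ne j).\tag{5.2}$$

To see this, suppose that $i-1$ terms have been chosen, and that infinitely many candidates $v$ remain with $\int_{S_h}\sigma_h|Kv|\le4^{-h}$ for $h<i$. Discard finitely many, so that every candidate $v$, with support $S$, also satisfies

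$$\int\big(|v|-\sigma_h|Kv|\big)^+\le4^{-h}\quad(h\le i),\qquad\int_S\sigma_i|x_h|\le4^{-i}\quad(h<i).$$

Set aside a finite family of more than $4^i\|\sigma_iK\|$ candidates. Their supports are disjoint, so for each other candidate $v$ one of these supports $S$ has $\int_S\sigma_i|Kv|\le4^{-i}$. Some member of the family serves for infinitely many $v$. Take it as the $i$th term, and keep those $v$ as candidates. This proves (5.2).

*The Lagrangian.* On $S_j$ put $u=v_j/|v_j|$ and $y=x_j/|x_j|$, with $y=0$ where $x_j=0$. Let $u$ and $y$ vanish outside $\bigcup S_j$. For $t\in S_j$ define

$$L(t,x,v)=\max_{1\le i\le j}\ i\,\big(|v|-\sigma_i(t)\langle y(t),x\rangle\big)^+\tag{5.3}$$

if $v$ lies on the segment from $0$ to $v_j(t)$, and $L=+\infty$ otherwise. Outside $\bigcup S_j$, let $L$ be the indicator of $\{v=0\}$.

For $q\in L^\infty_r$, put $L^q=L-\langle q(t),v\rangle$. Conditions (A), (B) and (D) are evident. To verify (C₀), and hence (C), take an integer $i\ge|p|+\|q\|_\infty$ with $i\ge1$. Then use

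$$s=-i\sigma_iy\ \text{ on }\bigcup_{j\ge i}S_j,\qquad s=0\ \text{ elsewhere},\qquad\alpha=i\sum_{j<i}|v_j|.$$

For each $t$ the admissible velocities form a bounded set, and $L\ge0$. Hence the recession function of $L^q$ is finite only for $v=0$. All boundary functions below force $c_0=0$, so $Z=\{0\}$. For the same reason, the domain of the dual of $L^q$ contains $R^r\times\{0\}$. Thus $C_M$ contains $(F^*b,b)$ for every $b\in R^k$.

Write $\Lambda(v)=\int L(t,Kv,v)$. Using the first part of (5.2) on $S_j$ and the second on the other sets $S_i$, we find that

$$\Lambda(v_j)\le2\sum_{i\ge1}i\,4^{-i}=\tfrac89.\tag{5.4}$$

*Proof of* (a). Use the Lagrangian $L^u$, and let $l$ be the indicator of $\{c_0=0\}$. Then $C_m=R^k\times\{0\}$. The projection $d\mapsto d_1$ maps $C_M$, and hence $\operatorname{ri}C_M$, onto $R^k$. So (5.1) holds.

The expression (5.3) is sublinear in $(x,v)$, and $v_1+\dots+v_N$ is an admissible velocity. Therefore

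$$\Phi(0,v_1+\dots+v_N)\le\tfrac89N-N\longrightarrow-\infty.$$

*Proof of* (b). Take $E=0$ and $F=0$. Let $G$ have the rows $u(t)^*$ and $u(t)^*/j$ on $S_j$, and vanish elsewhere. For admissible velocities,

$$c_1=\Big(\|v\|,\ \sum_jj^{-1}\int_{S_j}|v|\Big).$$

Use the Lagrangian $L$. Let $l(c)=-\gamma$ if $c_0=0$ and $c_1=(\gamma,0)$ with $0\le\gamma\le1$, and let $l=+\infty$ otherwise. Then $C_m=R^4$, so (5.1) holds. Only the zero arc is feasible, and $\inf\Phi=0$.

The endpoints $c^j$ of $(0,v_j)$ converge to $c=(0,(1,0))$. For any dual arc, Fenchel's inequality, (1.3) and (5.4) give

$$\Psi(\pi)\ge[c,d]-l(c)-[c^j,d]-\Lambda(v_j)\ge\tfrac19+[c-c^j,d].$$

Thus $\Psi\ge1/9$. On the other hand, $\Psi(0)=1$.

*Proof of* (c). Keep $L$, and let $l$ be the indicator of $\{0\}\times[0,1]^2$. Again $C_m=R^4$. The functional $\Phi$ is nonnegative and has bounded domain. Its level set $\{\Phi\le1\}$ contains every $(0,v_j)$, so it is not relatively weakly compact.

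We use the following form of James's theorem ([15, Theorem 2.4]; see also [7]). If a proper function on a Banach space attains its minimum after subtraction of every continuous linear functional, then its level sets are relatively weakly compact. Hence, for some $q\in L^\infty_r$, the problem with Lagrangian $L^q$ has no optimal arc. Its infimum is finite. ∎

**Proof of Theorem 1.** Part (a) consists of Theorems 2 and 3. The first half of (c) follows from Theorem 4(a).

For the rest, observe that the dual arcs (1.2), with their two endpoints listed in reverse order, are the arcs of the system obtained by the substitution

$$(V,W,K,E,F,G)\longmapsto(W,V,-K^*,G^*,F^*,-E^*).$$

The dual arcs of this new system are the original arcs, with endpoints $(-c_1,-c_0)$. Give the new system the Lagrangian $M$ and the boundary function $(d_1,d_0)\mapsto m(d_0,d_1)$. Its primal functional is then $\Psi$, and by biconjugation its dual functional is $\Phi$. Conditions (C) and (D) are interchanged. The conditions (C₀), (N), (U) for the new problem are (D₀), (N♯), (U♯) for the old one. This yields (b) and the second half of (c). ∎

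## 6. Singular kernels and shifted velocities

In this section $\mu$ is Lebesgue measure. We first take $n=r$ and $Kv(t)=\int\kappa(t,\tau)v(\tau)\,d\tau$, with one of the following kernels.

(i) *Fractional integral.* Here $\Omega=[0,T]$ and $0<\rho<1$. The kernel is $\kappa(t,\tau)=(t-\tau)^{\rho-1}/\Gamma(\rho)$ for $\tau<t$, and zero otherwise. With $E=I$, the velocity is the Caputo derivative of the state.

(ii) *Riesz potential.* Here $\Omega$ is a bounded measurable subset of $R^\nu$, $0<\rho<\nu$, and $\kappa(t,\tau)=|t-\tau|^{\rho-\nu}$.

Put

$$\eta_\sigma(\delta)=\operatorname*{ess\,sup}_\tau\int_{|t-\tau|<\delta}\kappa(t,\tau)|\sigma(t)|\,dt.$$

By Fubini's theorem, we obtain a system from any ideal $W$ whose elements satisfy $\eta_\sigma(\infty)<\infty$. Such functions are summable. Those which also satisfy $\eta_\sigma(\delta)\to0$ as $\delta\downarrow0$ form the *Kato class* of the kernel (compare [1]). By Hölder's inequality, this class contains $L^q$ for $q>1/\rho$ in case (i), and for $q>\nu/\rho$ in case (ii).

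**Theorem 5.** *In case* (i) *or* (ii)*, let $W$ be an ideal with $\eta_\sigma(\infty)<\infty$ for all $\sigma\in W$. Then* (N) *holds if and only if $W$ is contained in the Kato class. In case* (i)*, condition* (U) *then holds also.*

*Proof.* Let $\sigma\ge0$ be in the Kato class. If $\|v\|=1$, then

$$\int_S\sigma|Kv|\le\eta_\sigma(\delta)+C_\delta\int_S\sigma,$$

where $C_\delta$ bounds $\kappa$ on $\{|t-\tau|\ge\delta\}$. The left side therefore tends to zero with $\mu(S)$, uniformly in $v$. This gives (N), as in Corollary 1.

Now suppose that $\sigma\in W_+$ is not in the Kato class. There are $\gamma>0$ and points $\tau_j$ such that the functions

$$g_j(t)=\sigma(t)\,\kappa(t,\tau_j)\,1_{\{|t-\tau_j|<1/j\}}$$

satisfy $\gamma\le\|g_j\|<\infty$. Let $v_j$ be $g_j/\|g_j\|$ times a fixed unit vector, and put

$$\varphi_j(t)=\int_{|t'-\tau_j|<|t-\tau_j|}|v_j(t')|\,dt'.$$

Spheres have measure zero, so $\varphi_j$ is uniformly distributed on $[0,1]$ under the probability measure $|v_j|\,dt$.

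If $g_j(t)>0$, $g_j(t')>0$ and $|t'-\tau_j|<|t-\tau_j|$, then $\kappa(t,t')\ge C^{-1}\kappa(t,\tau_j)$. Here $C=1$ in case (i), and $C=2^{\nu-\rho}$ in case (ii). Hence $\sigma|Kv_j|\ge C^{-1}\gamma\varphi_j|v_j|$. For $\lambda>0$ it follows that

$$\int\big(|v_j|-\lambda\sigma|Kv_j|\big)^+\le\int_0^1(1-\lambda\gamma z/C)^+\,dz\le\frac C{2\lambda\gamma}.$$

So $v_j$ is self-sustaining.

Finally, in case (i), suppose that $|v|\le\sigma|Kv|$ with $\sigma$ in the Kato class. Choose $\delta$ with $\eta_\sigma(\delta)<1$. If $v$ vanishes on $[0,t_0]$, its $L^1$ norm on $[t_0,t_0+\delta]\cap\Omega$ is at most $\eta_\sigma(\delta)$ times itself, and so is zero. Finitely many such steps give $v=0$. ∎

Next we let the state include velocities at other times, as in problems of neutral type. Take $\Omega=[0,T]$, $W=L^\infty$, real numbers $h_1,\dots,h_q$, and

$$Kv(t)=\Big(\int_0^tv,\ v(t-h_1),\dots,v(t-h_q)\Big),\tag{6.1}$$

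where functions are extended by zero outside $(0,T)$. If one of the shifts has modulus less than $T$, this operator is not weakly compact into $L^1_n$. A *chain of length $i$* is a sequence $t_0,\dots,t_i$ in $(0,T)$ whose successive differences belong to $\{h_1,\dots,h_q\}$.

**Theorem 6.** *For the operator* (6.1) *with $W=L^\infty$, condition* (N) *holds if and only if the lengths of chains are bounded.*

*Proof.* Put $Pg(t)=g(t-h_1)+\dots+g(t-h_q)$. If the lengths of chains are bounded, the positive operator $P$ is nilpotent. Suppose that $v_j$ is self-sustaining, and let $g_j=|v_j|$. Since $|Kv_j|\le1+Pg_j$ and the supports have measures tending to zero, the relation

$$\inf_{\lambda>0}\ \limsup_j\big\|(g_j-\lambda P^ig_j)^+\big\|=0\tag{6.2}$$

holds for $i=1$. It extends to every $i$ by the inequality

$$(g-\lambda\lambda'P^{i+1}g)^+\le(g-\lambda P^ig)^++\lambda P^i(g-\lambda'Pg)^+,$$

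where $\lambda$ is chosen first and $\lambda'$ afterwards. But (6.2) is false when $P^i=0$. Thus (N) holds.

Conversely, suppose that there is a chain of length $j$ for every $j$. If two of its points coincide, keep only the closed chain between them. Surround the points by intervals of equal length in $(0,T)$, centered at those points. Take them so short that any two are equal or disjoint and their union has measure less than $1/j$. Let $v_j$ be the normalized indicator of the union, times a unit vector.

We have $|Kv_j|\ge|v_j|$ on each interval whose center has a predecessor in the chain. Hence $\int(|v_j|-|Kv_j|)^+$ is zero for a closed chain, and at most $1/(j+1)$ otherwise. So $v_j$ is self-sustaining. ∎

In particular, (N) holds for every $T$ when all the shifts are positive. For the two shifts $h$ and $-h$, with $h>0$, it holds exactly when $T\le h$.

**Remark.** Condition (N) cannot be replaced by the conclusion of Proposition 2, even together with (U). Take $\Omega=[0,1]$, $n=r=1$, $W=L^\infty$ and $Kv(t)=t\,v(t/2)$. Then $K$ is positive and $\|K^i\|\le2^{\,i-i(i-1)/2}$. So (U) holds, and $I+B^*K$ is invertible for every bounded $B$.

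For $0<\delta<1/2$, let $v_\delta$ be the normalized indicator of $\bigcup_{i\ge0}2^{-i}(1-\delta,1)$. On its support, $Kv_\delta=t\,v_\delta$. Therefore

$$\int\big(v_\delta-2^iKv_\delta\big)^+\le2^{-i}\qquad\text{for all }i\ge1.$$

Letting $\delta\to0$ gives a self-sustaining sequence, and Theorem 4 applies to this system.
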